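# A Short Proof of the Quantile-based Risk Sharing Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Embrechts, Liu and Wang (2018) on sharing an integrable risk, on an atomless probability space, among agents who use the Range-Value-at-Risk (RVaR). The theorem identifies the least total risk value as another RVaR. It also gives an optimal allocation when the two parameters of that RVaR sum to less than one. We first obtain the lower bound by averaging all positions over a single event, without using the subadditivity of the Expected Shortfall or an induction on the number of agents. The matching upper bound and the optimality of the allocation then follow from one quantile estimate. The proof covers all non-negative parameter values, including the boundary and infinite cases.

## 1 Introduction

### 1.1 Risk sharing with quantile-based risk measures

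Suppose that $n$ agents divide a random loss $X$ into positions $X_1,\dots,X_n$. Agent $i$ disregards the worst outcomes of her position, up to probability $\alpha_i$, and averages over the next worst outcomes, of probability $\beta_i$. This average is the Range-Value-at-Risk $\mathrm{RVaR}_{\alpha_i,\beta_i}(X_i)$ of Cont et al. (2010). It is the Value-at-Risk (VaR) when $\beta_i=0$ and the Expected Shortfall (ES) when $\alpha_i=0$.

How small can the sum of the $n$ assessments be? For integrable risks on an atomless space, the main theorem of Embrechts et al. (2018) gives the infimum as
$$\mathrm{RVaR}_{\alpha_1+\dots+\alpha_n,\ \max_i\beta_i}(X).$$
It also exhibits a minimizer when $\sum_i\alpha_i+\max_i\beta_i<1$. This is their Theorem 2, and the lower bound contained in it is their Theorem 1.

### 1.2 Contribution and structure of the paper

We prove both theorems as originally stated. The statements and the allocation are due to Embrechts et al. (2018). Our contribution is the shorter argument.

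The idea is easiest to see with finitely many equally likely scenarios. List the $k_1+\dots+k_n+\ell$ worst scenarios for the total loss. For each $i$, delete those that are among the $k_i$ worst for $X_i$. At least $\ell$ scenarios survive. Over the survivors, the total loss averages at least as much as its values ranked $\sum_i k_i+1,\dots,\sum_i k_i+\ell$ from the top. Each $X_i$ averages at most as much as its values ranked $k_i+1,\dots,k_i+\ell$. Averages over a common set are additive, so the lower bound follows.

Section 2 fixes notation, and Sections 3 and 4 state the results. Section 5 compares the argument with earlier ones. Complete proofs are in Section 6.

### 1.3 Related literature

The closest work is the original proof in Embrechts et al. (2018). It already uses the tail events of the individual positions and a union bound, in order to reduce the problem to the subadditivity of ES. Weber (2018) extends the theorem, for bounded risks, to a class of distortion risk measures. Wang and Wei (2020) characterize the optimal allocations and compute the inf-convolution of a VaR with a distortion risk measure. Liu et al. (2022) treat a VaR together with a tail risk measure, and Embrechts et al. (2020) allow heterogeneous beliefs. Blanchet et al. (2025) and Liu et al. (2025) take the RVaR inequality as an input and derive bounds on risk aggregation from it.

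Our ingredients have well-known antecedents. When every $\alpha_i$ is zero, our argument becomes the familiar proof that ES is subadditive, obtained by conditioning on a tail event of the sum. Embrechts and Wang (2015) survey proofs of that property. Lemma 1 below is a form of the bathtub principle (Lieb and Loss (2001, Theorem 1.14)). The intersection of events is modelled on the intersection of subspaces behind Weyl's eigenvalue inequalities (Bhatia (1997, Chapter III)). Indeed, the finite inequality in Section 1.2 is a special case, for diagonal matrices, of the inequalities of Thompson and Freede (1971), which have a continuous analogue in Bercovici and Li (2001). Finally, the shift of quantiles caused by removing a tail event is standard. It appears in the original proof and, recently, in Ghossoub et al. (2026, proof of Theorem 3).

None of these results is invoked below. We are not aware of an earlier proof of the risk sharing theorem by averaging over one event.

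## 2 Risk measures and basic terminology

We work on an atomless probability space $(\Omega,\mathcal F,\mathbb P)$ and write $\mathcal X$ for its integrable random variables, identified up to almost sure equality. Positive values are losses, and $\vee$ denotes a maximum. As in Embrechts et al. (2018), $\infty-\infty$ is read as $-\infty$.

For $X\in\mathcal X$ and $u\ge0$, put
$$q_X(u)=\mathrm{VaR}_u(X)=\inf\{x\in[-\infty,\infty]:\mathbb P(X>x)\le u\}.\tag{1}$$
The function $q_X$ is non-increasing and right-continuous. It is finite and integrable on $(0,1)$, and it equals $-\infty$ on $[1,\infty)$. For $a,b\ge0$, put
$$\mathrm{RVaR}_{a,b}(X)=\int_0^1q_X(a+bu)\,\mathrm du.\tag{2}$$
This is the usual definition, since it equals $\frac1b\int_a^{a+b}q_X(u)\,\mathrm du$ for $b>0$ and $\mathrm{VaR}_a(X)$ for $b=0$. We write $\mathrm{ES}_b=\mathrm{RVaR}_{0,b}$.

By (2) and the properties of $q_X$, the value $\mathrm{RVaR}_{a,b}(X)$ is non-increasing in $b$ and tends to $\mathrm{VaR}_a(X)$ as $b\downarrow0$. It equals $-\infty$ if $a\ge1$ or $a+b>1$.

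Because the space is atomless, each $X\in\mathcal X$ admits a random variable $V_X$, uniform on $(0,1)$, such that
$$X=q_X(V_X)\quad\text{almost surely};\tag{3}$$
see Föllmer and Schied (2016, Lemma A.32). Any such choice will do. Thus $V_X$ ranks the outcomes, with the largest losses first. In the notation of Embrechts et al. (2018), $V_X=1-U_X$.

Given parameters $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_n\ge0$, we always write
$$\alpha=\sum_{i=1}^n\alpha_i,\qquad \beta=\bigvee_{i=1}^n\beta_i .$$

## 3 The quantile inequality

The first result bounds the total risk value of any collection of positions from below.

**Theorem 1** (Embrechts et al. (2018, Theorem 1)). *Let $X_i\in\mathcal X$ and $\alpha_i,\beta_i\ge0$ for $i=1,\dots,n$. Then*
$$\mathrm{RVaR}_{\alpha,\beta}\Big(\sum_{i=1}^nX_i\Big)\le\sum_{i=1}^n\mathrm{RVaR}_{\alpha_i,\beta_i}(X_i).\tag{4}$$

*Remark 1.* If all $\alpha_i$ vanish and all $\beta_i$ are equal, then (4) says that ES is subadditive. Here that property is a consequence of the proof, whereas the original proof takes it as an input.

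## 4 Optimal allocations

An *allocation* of $X\in\mathcal X$ is a vector $(X_1,\dots,X_n)\in\mathcal X^n$ with sum $X$. For functionals $\rho_1,\dots,\rho_n$ on $\mathcal X$, the *inf-convolution* $\square_{i=1}^n\rho_i(X)$ is the infimum of $\sum_i\rho_i(X_i)$ over all allocations of $X$. An allocation is *optimal* if it attains this infimum.

Put $a_0=0$ and $a_i=\alpha_1+\dots+\alpha_i$. Each $m\in\mathbb R$ defines an allocation of $X$ by
$$
\begin{aligned}
X_i&=(X-m)\,\mathrm I_{\{a_{i-1}\le V_X<a_i\}},\qquad i=1,\dots,n-1,\\
X_n&=(X-m)\,\mathrm I_{\{V_X\ge a_{n-1}\}}+m.
\end{aligned}\tag{5}
$$
This is the allocation (7)–(8) of Embrechts et al. (2018). Each of the first $n-1$ agents is exposed only on an event small enough for her to disregard, and the last agent takes what is left.

**Theorem 2** (Embrechts et al. (2018, Theorem 2)). *Let $X\in\mathcal X$ and $\alpha_i,\beta_i\ge0$ for $i=1,\dots,n$. Then*
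$$\mathop{\square}_{i=1}^n\mathrm{RVaR}_{\alpha_i,\beta_i}(X)=\mathrm{RVaR}_{\alpha,\beta}(X).\tag{6}$$
*If $p:=\alpha+\beta<1$ and the agents are labelled so that $\beta_n=\beta$, then (5) is optimal for every real $m\le\mathrm{VaR}_p(X)$.*

## 5 Summary and discussion

The proof consists of the chain (7) and the estimate (8) below, supported by one short lemma. Beyond elementary probability, it uses only the representation (3), which is needed even to write down the allocation. The table compares it with the original proof.

| Step | Embrechts et al. (2018) | This paper |
|---|---|---|
| Source of the inequality | Subadditivity of ES | Linearity of expectation |
| Reduction to that source | Modify each position, identify its RVaR with an ES, and compare the quantiles of two sums | Condition on one event and apply Lemma 1 |
| Number of agents | Two, then induction | All at once |
| Limits in the lower bound | At $\beta=0$ and at $p=1$ | At $\beta=0$ |
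| Upper bound | Four cases, one using subadditivity of ES again | One estimate and monotone convergence |

The later work on inf-convolutions with a VaR suggests another route to (6). One can regroup the agents using the identities
$$\mathrm{VaR}_a\,\square\,\mathrm{ES}_b=\mathrm{RVaR}_{a,b},\qquad \mathrm{VaR}_a\,\square\,\mathrm{VaR}_{a'}=\mathrm{VaR}_{a+a'},\qquad \mathrm{ES}_b\,\square\,\mathrm{ES}_{b'}=\mathrm{ES}_{b\vee b'}.$$
The regrouping is quick, but each identity is an instance of (6) that needs its own proof, and the third contains the subadditivity of ES. The optimality of (5) would also remain to be checked. Our argument needs none of the three identities.

## 6 Proofs of main results

**Lemma 1.** *Let $X\in\mathcal X$ and $a\ge0$, and let $B$ be an event with $\mathbb P(B)\ge b>0$.*

*(i) If $V_X\ge a$ on $B$, then $\mathbb E[X\mid B]\le\mathrm{RVaR}_{a,b}(X)$.*

*(ii) If $V_X\le a+b$ on $B$, then $\mathbb E[X\mid B]\ge\mathrm{RVaR}_{a,b}(X)$.*

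*Proof.* Since $V_X$ is uniform and $\mathbb P(B)\ge b$, the distribution function $G(v)=\mathbb P(V_X\le v\mid B)$ is Lipschitz with constant $1/b$. In particular it is continuous, so $W=G(V_X)$ is uniform on $(0,1)$ given $B$. By (2),
$$\mathbb E[q_X(a+bW)\mid B]=\mathrm{RVaR}_{a,b}(X).$$
In case (i), $G(a)=0$. Hence on $B$ we have $bW\le V_X-a$, that is, $V_X\ge a+bW$. In case (ii), $G(a+b)=1$. Hence on $B$ we have $b(1-W)\le a+b-V_X$, that is, $V_X\le a+bW$. In each case, apply the non-increasing function $q_X$, use (3), and take expectations given $B$. ∎

**Proof of Theorem 1.** We may assume $\alpha<1$ and $\alpha+\beta\le1$, since otherwise the left side of (4) is $-\infty$. Let $S=\sum_iX_i$, take any $b>0$ with $\beta\le b\le1-\alpha$, and set
$$B=\{V_S\le\alpha+b\}\setminus\bigcup_{i=1}^n\{V_{X_i}<\alpha_i\}.$$
Then $\mathbb P(B)\ge(\alpha+b)-\sum_i\alpha_i=b$. Applying Lemma 1(ii) to $S$ and Lemma 1(i) to each $X_i$ gives
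$$\mathrm{RVaR}_{\alpha,b}(S)\le\mathbb E[S\mid B]=\sum_{i=1}^n\mathbb E[X_i\mid B]\le\sum_{i=1}^n\mathrm{RVaR}_{\alpha_i,b}(X_i)\le\sum_{i=1}^n\mathrm{RVaR}_{\alpha_i,\beta_i}(X_i),\tag{7}$$
where the last step uses $b\ge\beta_i$. Take $b=\beta$ if $\beta>0$, and let $b\downarrow0$ if $\beta=0$. ∎

**Proof of Theorem 2.** Theorem 1 gives "$\ge$" in (6). For the converse, label the agents so that $\beta_n=\beta$, and consider (5) with any $m\in\mathbb R$.

For $i<n$ we have $\mathbb P(X_i>0)\le\alpha_i$, so $\mathrm{RVaR}_{\alpha_i,\beta_i}(X_i)\le q_{X_i}(\alpha_i)\le0$.

For the last agent, fix $t\ge0$ and consider the event $\{X_n>q_X(a_{n-1}+t)\vee m\}$. On this event $X_n\ne m$, so $V_X\ge a_{n-1}$ and $X_n=X$. By (3) and the monotonicity of $q_X$, we also have $V_X<a_{n-1}+t$ almost surely on it. The event therefore has probability at most $t$, and (1) yields
$$q_{X_n}(t)\le q_X(a_{n-1}+t)\vee m.$$
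Put $t=\alpha_n+\beta u$ and integrate over $u\in(0,1)$. Together with the bounds for $i<n$, this gives
$$\sum_{i=1}^n\mathrm{RVaR}_{\alpha_i,\beta_i}(X_i)\le\int_0^1\big(q_X(\alpha+\beta u)\vee m\big)\,\mathrm du.\tag{8}$$

As $m\downarrow-\infty$, the right side of (8) decreases to $\mathrm{RVaR}_{\alpha,\beta}(X)$, whether or not that value is finite. For $\beta>0$ this is monotone convergence, since the integrands are integrable. For $\beta=0$ the integrands are constant. This proves (6).

Finally, let $p<1$ and $m\le q_X(p)$. Then $q_X(\alpha+\beta u)\ge m$ for all $u\in(0,1)$, so the right side of (8) already equals $\mathrm{RVaR}_{\alpha,\beta}(X)$. Hence (5) is optimal. ∎

## References

Bercovici, H. and Li, W. S. (2001). Inequalities for eigenvalues of sums in a von Neumann algebra. In *Recent Advances in Operator Theory and Related Topics*, Operator Theory: Advances and Applications, 127. Birkhäuser.

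Bhatia, R. (1997). *Matrix Analysis*. Springer.

Blanchet, J., Lam, H., Liu, Y. and Wang, R. (2025). Convolution bounds on quantile aggregation. *Operations Research*. arXiv:2007.09320.

Cont, R., Deguest, R. and Scandolo, G. (2010). Robustness and sensitivity analysis of risk measurement procedures. *Quantitative Finance*, 10(6), 593–606.

Embrechts, P., Liu, H., Mao, T. and Wang, R. (2020). Quantile-based risk sharing with heterogeneous beliefs. *Mathematical Programming*, 181, 319–347.

Embrechts, P., Liu, H. and Wang, R. (2018). Quantile-based risk sharing. *Operations Research*, 66(4), 936–949.

Embrechts, P. and Wang, R. (2015). Seven proofs for the subadditivity of Expected Shortfall. *Dependence Modeling*, 3, 126–140.

Föllmer, H. and Schied, A. (2016). *Stochastic Finance: An Introduction in Discrete Time*. Fourth edition. De Gruyter.

Ghossoub, M., Ren, Q. and Wang, R. (2026). Pareto optimality for distortion risk measures beyond risk aversion. arXiv:2612.25119.

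Lieb, E. H. and Loss, M. (2001). *Analysis*. Second edition. American Mathematical Society.

Liu, F., Mao, T., Wang, R. and Wei, L. (2022). Inf-convolution, optimal allocations, and model uncertainty for tail risk measures. *Mathematics of Operations Research*, 47(3), 2494–2519.

Liu, P., Liu, Y. and Teng, H. (2025). Extended convolution bounds on the Fréchet problem: Robust risk aggregation and risk sharing. arXiv:2511.21929.

Thompson, R. C. and Freede, L. J. (1971). On the eigenvalues of sums of Hermitian matrices. *Linear Algebra and its Applications*, 4, 369–376.

Wang, R. and Wei, Y. (2020). Characterizing optimal allocations in quantile-based risk sharing. *Insurance: Mathematics and Economics*, 93, 288–300.

Weber, S. (2018). Solvency II, or how to sweep the downside risk under the carpet. *Insurance: Mathematics and Economics*, 82, 191–200.
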